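\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\Xs}{X_{t^*}}
\DeclareMathOperator{\Tr}{Tr}

\title{Scale-free Online Learning for Curved Losses with a Single Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mayo2022} showed that, in online least-squares and logistic regression,
a scale-free learner can adapt to the norm of the comparator at a doubly
logarithmic cost. Their proofs place two layers of aggregation on top of an
existing regret bound. We give direct proofs that use one Bayesian mixture and
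no earlier regret bound. For kernel least-squares regression, the main case, we
scale the prior together with the range of the responses. The usual potential
is then monotone in that range, and the theorem follows from Hoeffding's lemma,
a Gaussian integral and a telescoping sum. Our bounds improve on those that the
original arguments deliver. The kernel bound was stated in a slightly stronger
form than its proof supports: we show that this form is unattainable, and
recover it, away from a singularity in its formula, with one term multiplied by
$1.001$.
\end{abstract}

\section{Introduction}

Most online learning algorithms have a parameter whose best value depends on
two unknowns: the norm $\|\theta\|$ of the comparator and the scale of the
data. In online convex optimisation it is expensive to know neither
\citep{cutkosky2017}. For gradients of length at most $G$, the regret acquires
a term $G\|\theta\|^3$ \citep{cutkosky2019,mhammedi2020}. A supervised learner,
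who sees the features before predicting, can avoid this term. This was shown by
\citet{kempka2019} for Lipschitz losses, and then by \citet{mayo2022} for
curved losses, where the rates to be preserved are much faster.

The central result of \citeauthor{mayo2022} is their bound for kernel
regression (Theorem~13 in their paper), from which all their upper bounds for
least-squares regression follow. Its proof takes as given the regret bound of
the KAAR forecaster \citep{gammerman2004}, the mixability of the square loss,
and a bound for exponential weights with a varying learning rate. From the last
two it builds a procedure for aggregating clipped experts. It applies this
procedure to infinitely many copies of KAAR, and then again to infinitely many
copies of the result. Their parameter-free bound for logistic regression
(Theorem~8) has the same two layers, on top of the algorithm of
\citet{foster2018}. We know of no later simplification, and we ask:
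\begin{quote}
\textit{Can one prior take care of the comparator, its norm and the scale of
the data all at once?}
\end{quote}
It can, as Table~\ref{tab:summary} summarises. The complete proof of the kernel
bound, Theorem~\ref{thm:main}, consists of the estimate \eqref{eq:mass},
Lemmas~\ref{lem:round} and~\ref{lem:potential}, and one paragraph that combines
them. The printed statement of that bound needs a small correction, which we
describe in Section~\ref{sec:regression} and prove to be necessary in
Section~\ref{sec:lower}. We do not revisit the other results of
\citeauthor{mayo2022}, which concern the normal location family, Besov classes,
efficient logistic regression and minimax lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.6cm}|p{6.1cm}|p{5.7cm}|}
\hline
\textbf{Problem} & \textbf{\citet{mayo2022}} & \textbf{This paper}\\
\hline\hline
Logistic\newline regression
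& Bound of \citet{foster2018}, aggregated once (Thm.~7) or twice (Thm.~8)
& One mixture of uniform distributions on balls (Thm.~\ref{thm:logistic})\\
\hline
Kernel\newline least-squares
& Bound for KAAR, aggregated twice with clipping (Lemma~11, Thm.~13)
& One mixture of Gaussians, applied to normalised responses (Thm.~\ref{thm:main})\\
\hline
Square loss\newline prediction
& Bound for gradient descent, aggregated with clipping (Thm.~12)
& The same telescoping sum as for kernels (Thm.~\ref{thm:prediction})\\
\hline
\end{tabular}
\caption{Constructions behind the adaptive bounds. All algorithms are scale-free.}
\label{tab:summary}
\end{table}

\paragraph{Approach}
Suppose first that the responses are bounded by a known $Y$. Then the KAAR
bound comes from the Aggregating Algorithm with a Gaussian prior and learning
rate $1/Y^2$ \citep{vovk2001,gammerman2004}, and one can adapt to $\|\theta\|$
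by mixing over the regularisation parameter as well
\citep{vovk2005,zhdanov2009}. The obstacle to a one-layer proof is therefore
the unknown $Y$. A fixed prior breaks scale-freeness, whereas a prior that
follows the running maximum of the responses changes the experts after their
losses have been incurred. Our main observation is that this change is free:
for a mixture of centred Gaussians, widening the prior and lowering the
learning rate in step can only increase the potential.

The other ingredients are known. The Gaussian integral appears in
\citet{zhdanov2009}, and scale mixtures of Gaussian priors tied to the noise
level go back to \citet{zellner1980}. The use of Hoeffding's lemma for the
square loss comes from defensive forecasting
\citep{vovk2007,perdomo2025}, and comparing power means is a standard way to
lower a learning rate \citep[e.g.][]{chernov2010}. We clip to the observed
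range, as do \citet{gerchinovitz2011}, \citet{cutkosky2019} and
\citet{mayo2022}, but here the analysis of clipping is confined to one scalar
inequality.

\paragraph{Outline}
Section~\ref{sec:log} introduces the prior on scales and tries it out on
logistic regression. Section~\ref{sec:square} treats the square loss. The main
proofs are given in full in the text, and the appendices contain the secondary
ones.

\paragraph{Setting and Preliminaries}
In round $t$ the learner sees features $x_t$, predicts $a_t$, and then sees the
response $y_t$. If comparator $\theta$ predicts $a_{\theta,t}$, the regret
against it is
\[
R_T(\theta)=\sum_{t=1}^T\ell(a_t,y_t)-\sum_{t=1}^T\ell(a_{\theta,t},y_t).
\]
Our learners are deterministic, so in the analysis we may fix the data
sequence. We write $X_t=\max_{s\le t}\|x_s\|$ and $Y_t=\max_{s\le t}\|y_s\|$,
with $Y_0=0$, and let $t^*$ be the first round with $X_t>0$. In regression we
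assume $t^*\le T$, since otherwise our learners have zero regret. An algorithm
is \emph{scale-free} if multiplying all features (or the kernel) by a positive
constant has no effect on its predictions. For the square loss we also require
that multiplying all responses by a positive constant multiplies the
predictions by that constant.

We use Hoeffding's lemma \citep{hoeffding1963} in the following form: if $\xi$
takes values in $\{-1,1\}$ and has mean $a$, then
$\E\, e^{s(\xi-a)}\le e^{s^2/2}$ for all $s\in\R$.

\section{Logarithmic Loss and Logistic Regression}\label{sec:log}

For the log loss $\ell(p,y)=-\ln p(y)$, the Bayesian strategy with prior $\pi$
predicts the posterior average $p_t$ of the comparators' distributions
$p_{\theta,t}$. By the chain rule,
\begin{equation}\label{eq:bayes}
\sum_{t=1}^T\ell(p_t,y_t)=-\ln\int\prod_{t=1}^Tp_{\theta,t}(y_t)\der\pi(\theta).
\end{equation}

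\paragraph{A Prior on the Scale}
Throughout the paper, $\alpha$ is a positive random variable such that
$\log_2\alpha$ has density $\frac12(1+|u|)^{-2}$ on $\R$. This is a continuous,
two-sided version of the grid prior of \citet{mayo2022}. For all $w>0$ and
$\eps\in(0,1]$,
\begin{equation}\label{eq:mass}
\Pr\big(w\le\alpha\le(1+\eps)w\big)\ge\eps\, e^{-c(w)},
\qquad\text{where}\quad c(w)=\ln2+2\ln\big(2+|\log_2w|\big).
\end{equation}
Indeed, the event confines $\log_2\alpha$ to an interval of length
$\log_2(1+\eps)\in[\eps,1]$, on which the density is at least
$\frac12(2+|\log_2w|)^{-2}$.

\subsection{Warm-up: Multiclass Logistic Regression}

With $K$ classes, the comparators are matrices $\theta\in\R^{K\times d}$, and
$p_{\theta,t}(y)\propto e^{(\theta x_t)_y}$. Fix any norm on $\R^d$, let
$\|\theta\|$ be the largest norm of a row of $\theta$, and measure the features
in the dual norm. Each of the two terms of the loss
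$\ln\sum_ke^{(\theta x_t)_k}-(\theta x_t)_{y_t}$ is then $X_T$-Lipschitz in
$\theta$.

Let $n=dK$ and $\rho=n/(\Xs T)$. Our prior draws $\alpha$, and then draws
$\theta$ uniformly from the ball of radius $\alpha\rho$ around the origin. As
in \citet{mayo2022}, the construction uses the horizon $T$. The prior is not
needed before round $t^*$, because until then every comparator predicts the
uniform distribution.

\begin{theorem}[Scale-Free, Adaptive, Parameter-Free]\label{thm:logistic}
The Bayesian strategy with this prior is scale-free. For all
$\theta\in\R^{K\times d}$, with $z=\|\theta\|X_TT/(dK)$, it satisfies
\[
R_T(\theta)\le dK\ln\big(2e^2(1+z)\big)+c\Big((1+z)\frac{\Xs}{X_T}\Big).
\]
\end{theorem}

\begin{proof}
Rescaling the features does not change the joint prior law of the scores
$\theta x_t$, so the strategy is scale-free. Let $r>0$ and $s\ge\|\theta\|+r$.
If $\alpha\rho\in[s,2s]$, the ball of radius $r$ around $\theta$ lies inside
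the ball of radius $\alpha\rho$ around the origin. By \eqref{eq:mass}, its
prior mass is therefore at least $(r/(2s))^ne^{-c(s/\rho)}$. Restricting the
integral in \eqref{eq:bayes} to this small ball gives
\begin{equation}\label{eq:ball}
R_T(\theta)\le2rX_TT+n\ln\frac{2s}{r}+c\Big(\frac s\rho\Big).
\end{equation}
Take $r=n/(X_TT)$ and $s=(1+z)r$.
\end{proof}

The volume argument is a variant of that of \citet{foster2018}.
Appendix~\ref{app:log} checks that the bound is smaller than the one in
Theorem~8 of \citet{mayo2022}, and that \eqref{eq:ball} also gives their
Theorem~7.

\section{Square Loss and Least-Squares Regression}\label{sec:square}

From now on $\ell(a,y)=\|a-y\|^2/2$. We first find a replacement for one step
of the chain rule \eqref{eq:bayes}, and then apply it to a mixture of
Gaussians.

\subsection{A Substitution Function for Unbounded Responses}

Let $\bar b$ denote the projection of $b\in\R$ onto $[-1,1]$. For a
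distribution $P$ on $\R$, we apply the substitution function of
\citet{vovk2001} to the projected predictions:
\[
\zeta(P)=\frac12\ln\frac{\E_{b\sim P}\,e^{-\ell(\bar b,1)}}{\E_{b\sim P}\,e^{-\ell(\bar b,-1)}}.
\]

\begin{lemma}\label{lem:round}
For every distribution $P$ on $\R$ and every $v\in\R$,
\[
\ell(\zeta(P),v)\le-\ln\E_{b\sim P}\,e^{-\ell(b,v)}+(v^2-1)_+ .
\]
\end{lemma}

\begin{proof}
Let $a=\zeta(P)$. Since $\ell(\bar b,-1)-\ell(\bar b,1)=2\bar b$, we have
$|a|\le1$. The function
\[
H(v)=\E\, e^{\ell(a,v)-\ell(\bar b,v)}=\E\, e^{(\bar b-a)(v-a)-(\bar b-a)^2/2}
\]
is convex, and $H(1)=H(-1)$ by the choice of $a$. By Hoeffding's lemma, the
average of $H$ over a random sign with mean $a$ is at most $1$. Hence
$H(\pm1)\le1$, and so $H\le1$ on $[-1,1]$. As $|\bar b-\bar v|\le|b-v|$, this
gives
\[
\ell(a,\bar v)\le-\ln\E\, e^{-\ell(\bar b,\bar v)}\le-\ln\E\, e^{-\ell(b,v)}.
\]
Finally, if $|v|>1$, then
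$\ell(a,v)-\ell(a,\bar v)\le\frac12(v^2-1)+(|v|-1)\le v^2-1$.
\end{proof}

\subsection{Least-Squares Regression}\label{sec:regression}

The responses are real, and the comparators $\theta$ range over a reproducing
kernel Hilbert space $\F$ with kernel $k$, predicting $\theta(x_t)$. We set
$\|x\|^2=k(x,x)$ and
\[
K_t=\big(k(x_r,x_s)\big)_{r,s\le t},
\qquad
D_t(\lambda)=\ln\det\Big(I_t+\frac1\lambda K_t\Big).
\]
Note that $D_t$ is non-negative and non-increasing in $\lambda$.

\paragraph{The Normalised Mixture}
Our prior draws $\Lambda=\alpha\Xs^2$, and then a centred Gaussian sequence
$f_1,f_2,\ldots$ with covariances $k(x_r,x_s)/\Lambda$. We regard $f_s$ as a
prediction of $y_s$ in units of the current range. In round $t$, let
$\sigma=Y_{t-1}$. If $\sigma=0$, predict $a_t=0$. Otherwise, let $P_t$ be the
law of $f_t$ after the prior is reweighted in proportion to
$\exp\big(-\sum_{s<t}\ell(f_s,y_s/\sigma)\big)$, and predict
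\[
a_t=\sigma\,\zeta(P_t).
\]
Only the law of $(f_1,\ldots,f_t)$ is needed, and it is known in round $t$.
(Before round $t^*$ these variables are all zero.) Rescaling $k$ does not
change this law, and rescaling the responses does not change $y_s/\sigma$, so
the algorithm is scale-free. It has no parameters and does not use $T$.

\begin{theorem}[Adaptive, Scale-Free]\label{thm:main}
Simultaneously for all $T$, $\theta\in\F$, $\lambda>0$ and $\eps\in(0,1]$, the
normalised mixture satisfies
\[
R_T(\theta)\le(1+\eps)\frac{\lambda\|\theta\|^2}{2}
+\frac{Y_T^2}{2}\ln\det\Big(I_T+\frac1\lambda K_T\Big)+\Delta(\lambda,\eps),
\]
where
\[
\Delta(\lambda,\eps)=2Y_T^2\ln\Big(2+\Big|\log_2\frac{\lambda}{\Xs^2}\Big|\Big)+Y_T^2\ln\frac{2e}{\eps}.
\]
\end{theorem}

The proof follows the potential
\[
\Phi_t(\sigma)=-\sigma^2\ln\E\exp\Big(-\sum_{s\le t}\ell(f_s,y_s/\sigma)\Big)\ge0
\quad\text{for }\sigma>0,\qquad\Phi_t(0)=0,
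\]
where the expectation is under the prior.

\begin{lemma}\label{lem:potential}
For $\sigma>0$ we have
$\Phi_t(\sigma)=-\sigma^2\ln\E\, e^{-M_t(\Lambda,\sigma)/\sigma^2}$, where
\[
M_t(\lambda,\sigma)=\min_{\theta\in\F}\Big\{\sum_{s\le t}\ell(\theta(x_s),y_s)+\frac{\lambda\|\theta\|^2}{2}\Big\}+\frac{\sigma^2}{2}D_t(\lambda).
\]
Consequently, $\Phi_t$ is non-decreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $J(\theta)$ be the expression in braces. Projecting $\theta$ onto the span
of $k(x_1,\cdot),\ldots,k(x_t,\cdot)$ preserves each $\theta(x_s)$ and does not
increase $\|\theta\|$, so we may minimise over this span. Identify it
isometrically with $\R^m$, so that $(\theta(x_s))_{s\le t}=A\theta$ for a
matrix $A$ with $AA^\top=K_t$. Given $\Lambda=\lambda$, the vector
$(\sigma f_s)_{s\le t}$ has the law of $A\theta$ for
$\theta\sim\mathcal N(0,\sigma^2I_m/\lambda)$. Since $J$ is quadratic with
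Hessian $\lambda I_m+A^\top A$,
\[
\E\Big[e^{-\sum_{s\le t}\ell(f_s,y_s/\sigma)}\Bigm|\Lambda=\lambda\Big]
=\Big(\frac{\lambda}{2\pi\sigma^2}\Big)^{m/2}\int_{\R^m}e^{-J(\theta)/\sigma^2}\der\theta
=\frac{e^{-\min J/\sigma^2}}{\sqrt{\det(I_m+A^\top A/\lambda)}}.
\]
The determinant equals $\det(I_t+AA^\top/\lambda)$, which proves the formula.

In terms of the power means $\|W\|_p=(\E\, W^p)^{1/p}$, the formula reads
\[
\Phi_t(\sigma)=-\ln\big\|e^{-M_t(\Lambda,\sigma)}\big\|_{1/\sigma^2}.
\]
Raising $\sigma$ can only lower both the random variable and the exponent, and
$\|W\|_p$ is non-decreasing in $W$ and, by Jensen's inequality, in $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma=Y_{t-1}>0$, apply Lemma~\ref{lem:round} to $P_t$ and $v=y_t/\sigma$,
and multiply by $\sigma^2$:
\[
\ell(a_t,y_t)\le\Phi_t(Y_{t-1})-\Phi_{t-1}(Y_{t-1})+Y_t^2-Y_{t-1}^2 .
\]
This also holds if $Y_{t-1}=0$, when it says $y_t^2/2\le y_t^2$. By
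Lemma~\ref{lem:potential} we may replace $\Phi_t(Y_{t-1})$ by $\Phi_t(Y_t)$,
and then the sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\ell(a_t,y_t)\le\Phi_T(Y_T)+Y_T^2 .
\end{equation}
If $Y_T=0$ we are done. Otherwise, restrict the expectation in
Lemma~\ref{lem:potential} to the event $\lambda\le\Lambda\le(1+\eps)\lambda$.
By \eqref{eq:mass},
\[
\Phi_T(Y_T)\le\sum_{t=1}^T\ell(\theta(x_t),y_t)+(1+\eps)\frac{\lambda\|\theta\|^2}{2}
+\frac{Y_T^2}{2}D_T(\lambda)+Y_T^2\Big(c\Big(\frac{\lambda}{\Xs^2}\Big)+\ln\frac1\eps\Big).
\qedhere
\]
\end{proof}

\paragraph{Comparison with the Original Bound}
Let $u=\log_2(\lambda/\Xs^2)$. Theorem~13 of \citet{mayo2022} asserts that, for
all $\lambda>0$,
\begin{equation}\label{eq:printed}
R_T(\theta)\le\frac{\lambda\|\theta\|^2}{2}+\frac{Y_T^2}{2}D_T(\lambda)+8Y_T^2\ln\Big(\frac{3e}{2}|u|\Big).
\end{equation}
The right-hand side tends to $-\infty$ as $u\to0$, so this cannot be taken
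literally. The last steps of their proof drop a constant inside a logarithm,
and also a factor $2$ that comes from rounding $\lambda$ to a grid. What their
argument establishes is
\begin{equation}\label{eq:repaired}
R_T(\theta)\le\lambda\|\theta\|^2+\frac{Y_T^2}{2}D_T(\lambda)+8Y_T^2\ln\big((3+u_+)(2+u_-)\big)+4Y_T^2,
\end{equation}
where $u_\pm=\max\{\pm u,0\}$. None of their rates is affected.
Theorem~\ref{thm:main} compares with these bounds as follows.
\begin{itemize}
\item With $\eps=1$, it implies \eqref{eq:repaired} for every $\lambda$,
because $2+|u|\le(3+u_+)(2+u_-)$ and $\ln(2e)<4$.
\item With $\eps=10^{-3}$, it implies \eqref{eq:printed} for $|u|\ge1$, with
the first term multiplied by $1.001$. Indeed,
$\Delta(\lambda,\eps)\le Y_T^2\ln(18000\,e\,u^2)$ and $18000\,e<(3e/2)^8$.
\end{itemize}
Theorem~\ref{thm:lower} below shows that no algorithm can reduce the factor
$1.001$ to $1$.

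\paragraph{Dimension-Free, Parametric and Non-parametric Rates}
As in \citet{mayo2022}, particular rates are obtained by choosing $\lambda$.
Recall that $\F$ satisfies the $\gamma$-capacity condition, for $\gamma>0$, if
the effective dimension
$d_{\mathrm{eff}}(\lambda)=\Tr\big(K_T(K_T+\lambda I_T)^{-1}\big)$ is always at
most $(C_kT/\lambda)^\gamma$.

\begin{corollary}[Adaptive Rates]\label{cor:rates}
Let $\theta\ne0$, $Y_T>0$ and $\eps\in(0,1]$. The normalised mixture has the
following guarantees.
\begin{enumerate}
\item For any kernel, with $\lambda=X_TY_T\sqrt T/\|\theta\|$,
\[
R_T(\theta)\le\Big(1+\frac\eps2\Big)X_TY_T\|\theta\|\sqrt T+\Delta(\lambda,\eps).
\]
\item For linear regression in $\R^d$, with $\lambda=dY_T^2/\|\theta\|^2$,
\[
R_T(\theta)\le\frac{dY_T^2}{2}\ln\Big(1+\frac{T\|\theta\|^2X_T^2}{d^2Y_T^2}\Big)+(1+\eps)\frac{dY_T^2}{2}+\Delta(\lambda,\eps).
\]
\item Under the $\gamma$-capacity condition, with
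$\lambda^{1+\gamma}=Y_T^2(C_kT)^\gamma/\|\theta\|^2$,
\[
R_T(\theta)\le\Big(1+\frac1{2\gamma}\Big)Y_T^{2/(1+\gamma)}\big(\|\theta\|^2C_kT\big)^{\gamma/(1+\gamma)}+\Delta(\lambda,1).
\]
\end{enumerate}
\end{corollary}

These correspond to their Corollary~14 and Theorems~15 and~16. Their rate for
Sobolev spaces of smoothness $s$ is the case $\gamma=d/(2s)$ of the last bound.

\subsection{Square Loss Prediction}

Here there are no features, the responses lie in $\R^d$, and comparator
$\theta\in\R^d$ always predicts $\theta$. The natural experts all predict
multiples of $y_1+\cdots+y_{t-1}$. Each round is therefore one-dimensional, and
Lemma~\ref{lem:round} still applies (see Appendix~\ref{app:square}).

\begin{theorem}[Dimension-Free, Scale-Free]\label{thm:prediction}
There is a scale-free algorithm such that, for all $T$ and $\theta\in\R^d$ with
$U=\min\{\|\theta\|,Y_T\}>0$,
\[
R_T(\theta)\le\frac{Y_T^2}{2}\ln\Big(1+\frac{TU^2}{Y_T^2}\Big)+2Y_T^2\ln\log_2\frac{4Y_T^2}{U^2}+3Y_T^2 .
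\]
\end{theorem}

Each term is at most the corresponding term in Theorem~12 of \citet{mayo2022}.

\subsection{Lower Bound}\label{sec:lower}

The next result shows that the slack $\eps$ in Theorem~\ref{thm:main} cannot be
removed by a better algorithm or analysis. It plays no part in the upper
bounds.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $C>0$ there is a finite sequence of features in a Euclidean space,
with $\Xs=1$, that has the following property. For every learner in linear
regression, there are responses $y_t\in\{-1,1\}$, a comparator $\theta$ and
$\lambda\in[2,4]$ such that
\[
R_T(\theta)>\frac{\lambda\|\theta\|^2}{2}+\frac12D_T(\lambda)+C.
\]
\end{theorem}

Taking $C=8\ln(3e)$ rules out \eqref{eq:printed} even on the range
$1\le u\le2$. The proof, in Appendix~\ref{app:square}, is a normalised maximum
likelihood argument in the style of \citet{shtarkov1987}.

\section{Discussion, Conclusions and Future Work}

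One mixture suffices for scale-free adaptation in logistic and least-squares
regression. Two features of the square loss proof make this possible.
Lemma~\ref{lem:round} works at the full learning rate $1/Y^2$, so the Gaussian
integral produces the coefficient $Y_T^2/2$ of the log-determinant directly.
The rate $1/(4Y^2)$ used for aggregation by \citet{mayo2022} would lose a
factor $4$ here. Lemma~\ref{lem:potential} then lets the prior and the learning
rate follow the observed range at no cost.

Like the original kernel algorithm, which runs infinitely many forecasters,
ours is not designed for speed, and it would be useful to know how coarsely the
integral over $\alpha$ may be discretised. Our bounds also retain a doubly
logarithmic dependence on $\Xs$. We have not addressed the question of
\citeauthor{mayo2022} whether it can be avoided. For the related problem of
bounds that are uniform over comparators, see \citet{gaillard2019} and
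\citet{chen2026}.

\appendix

\section{Additions to Section~\ref{sec:log}}\label{app:log}

We compare constants with \citet{mayo2022}. Write $q=X_T/\Xs\ge1$, and let
$n=dK$ and $z=\|\theta\|X_TT/n$ as before.

\paragraph{The Parameter-Free Bound}
The bound in their Theorem~8 is $5n\ln(2z+2e)+2\ln\log_2(8q)$ plus a positive
term. Since $\log_2(1+z)\le3z$, we have
$2+|\log_2((1+z)/q)|\le(1+z)\log_2(8q)$. Theorem~\ref{thm:logistic} thus gives
\begin{align*}
R_T(\theta)&\le(n+2)\ln(1+z)+(2+2\ln2)n+2\ln\log_2(8q)\\
&\le5n\ln(2z+2)+2\ln\log_2(8q),
\end{align*}
where we used $2+2\ln2<5\ln2$.

\paragraph{The Bound with a Parameter}
For a given $\delta>0$, put $\rho=\delta n/(\Xs T)$. The bound in their
Theorem~7 is $5n\ln(2z+\delta q+e)+2\ln L$, where
$L=\log_2\max\{8\|\theta\|/\rho,4\}$. Use our prior with this $\rho$. With
$U=\max\{\|\theta\|,\rho\}$, take $s=2U$ and $r=\min\{U,n/(X_TT)\}$ in
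\eqref{eq:ball}. Then $2s/r=4\max\{1,w\}$ for $w=\max\{z,\delta q\}$, and
$c(s/\rho)\le\ln2+2\ln(3L/2)$. Hence
\[
R_T(\theta)\le n\big(2+\ln18+\ln\max\{1,w\}\big)+2\ln L\le5n\ln(w+e)+2\ln L .
\]
For the last step, use $2+\ln18<5$ if $w\le1$, and $2+\ln18<4\ln(1+e)$ if
$w>1$.

\section{Proofs from Section~\ref{sec:square}}\label{app:square}

\subsection{Consequences of the Kernel Bound}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $\kappa_i$ be the eigenvalues of $K_T$, so that
$D_T(\lambda)=\sum_i\ln(1+\kappa_i/\lambda)$ and $\sum_i\kappa_i\le TX_T^2$.
For any kernel this gives $D_T(\lambda)\le TX_T^2/\lambda$. In $\R^d$ at most
$d$ eigenvalues are non-zero, so
$D_T(\lambda)\le d\ln(1+TX_T^2/(d\lambda))$ by concavity. Under the capacity
condition,
\[
D_T(\lambda)=\int_\lambda^\infty\frac{d_{\mathrm{eff}}(\mu)}{\mu}\der\mu\le\frac1\gamma\Big(\frac{C_kT}{\lambda}\Big)^\gamma .
\]
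Insert these bounds and the stated values of $\lambda$ into
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Square Loss Prediction}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
Let $S_t=y_1+\cdots+y_t$, and let expert $\alpha$ predict
$b_t=S_{t-1}/(\alpha+t)$. We first recall the standard analysis of this expert.
The quantity $Q_t=\|S_t\|^2/(2(\alpha+t))$ satisfies
\[
Q_t-Q_{t-1}\le\langle b_t,y_t\rangle-\frac{\|b_t\|^2}{2}+\frac{\|y_t\|^2}{2(\alpha+t)},
\qquad
Q_T\ge\langle\theta,S_T\rangle-\frac{(\alpha+T)\|\theta\|^2}{2}.
\]
Summing the first inequality and using the second, we get
\begin{equation}\label{eq:expert}
\sum_{t=1}^T\big(\ell(b_t,y_t)-\ell(\theta,y_t)\big)\le\frac{\alpha\|\theta\|^2}{2}+\frac{Y_T^2}{2}\ln\Big(1+\frac T\alpha\Big).
\end{equation}

In round $t$, write $b_t=\beta_te_t$, where $e_t$ is a unit vector in the
direction of $S_{t-1}$ (arbitrary if $S_{t-1}=0$), and let $\sigma=Y_{t-1}$. If
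$\sigma=0$, predict $0$. Otherwise predict $\sigma\zeta(P_t)e_t$, where $P_t$
is the law of $\beta_t/\sigma$ after the law of $\alpha$ is reweighted in
proportion to $\exp(-\sum_{s<t}\ell(b_s,y_s)/\sigma^2)$. This algorithm is
scale-free. The potential
\[
\Phi_t(\sigma)=-\ln\big\|e^{-\sum_{s\le t}\ell(b_s,y_s)}\big\|_{1/\sigma^2},
\qquad\Phi_t(0)=0,
\]
is again non-negative and non-decreasing. The component of $y_t$ orthogonal to
$e_t$ adds the same amount to the loss of the learner and of every expert.
Lemma~\ref{lem:round} with $v=\langle y_t,e_t\rangle/\sigma$, for which
$\sigma^2(v^2-1)_+\le Y_t^2-Y_{t-1}^2$, therefore gives \eqref{eq:telescope} as
before.

Projecting $\theta$ onto the ball of radius $Y_T$ does not increase its loss,
so we may assume $\|\theta\|=U$. Let $w=Y_T^2/U^2\ge1$, and restrict the
expectation in $\Phi_T(Y_T)$ to $w\le\alpha\le2w$. By \eqref{eq:mass} and
\eqref{eq:expert},
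\[
R_T(\theta)\le\frac{Y_T^2}{2}\ln\Big(1+\frac Tw\Big)+\big(2+c(w)\big)Y_T^2,
\]
and $2+c(w)\le3+2\ln\log_2(4w)$.
\end{proof}

\subsection{Lower Bound for the Square Loss}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For integers $d,m\ge1$, let $e_0,\ldots,e_d$ be the standard basis of
$\R^{d+1}$. Take $x_1=e_0$, followed by $m$ copies of each of
$e_1/\sqrt m,\ldots,e_d/\sqrt m$. Then $\sum_tx_tx_t^\top=I_{d+1}$, so
$D_T(\lambda)=(d+1)\ln v$, where $v=1+1/\lambda$ ranges over $[5/4,3/2]$.
Suppose that, for every $d$ and $m$, some learner avoids the stated inequality
for all responses, all $\theta$ and all $\lambda\in[2,4]$.

Let $G=\sum_t(a_ty_t-a_t^2/2)$ and $Z=\sum_{t\ge2}y_tx_t$, which we view as a
vector in $\R^d$. The comparator $\theta=Z/(1+\lambda)$ has
\[
R_T(\theta)-\frac{\lambda\|\theta\|^2}{2}=\Big(1-\frac1v\Big)\frac{\|Z\|^2}{2}-G .
\]
Writing $\varphi_v$ for the density of $\mathcal N(0,vI_d)$, our assumption
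therefore implies
\[
\max_{v\in[5/4,3/2]}\frac{\varphi_v(Z)}{\varphi_1(Z)}\le\sqrt{3/2}\;e^{C+G}.
\]
Now let the $y_t$ be independent uniform signs. Hoeffding's lemma, applied
round by round, gives $\E\, e^G\le1$. As $m\to\infty$, the vector $Z$ converges
in distribution to $\mathcal N(0,I_d)$. The left-hand side above is a
non-negative continuous function of $Z$, so Fatou's lemma yields
\[
\int_{\R^d}\max_{v\in[5/4,3/2]}\varphi_v(z)\der z\le\sqrt{3/2}\;e^C
\qquad\text{for every }d.
\]
On the other hand, fix $N$ distinct values $v_i\in[5/4,3/2]$ and disjoint open
intervals $V_i\ni v_i$. The shells $\{z:\|z\|^2/d\in V_i\}$ are disjoint. By
the law of large numbers, the mass of the $i$-th shell under $\varphi_{v_i}$
tends to $1$ as $d\to\infty$. The integral thus exceeds $N/2$ for large $d$,
which is a contradiction for $N$ large enough.
\end{proof}

\end{document}
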